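# The Cost of Imperfect Empirical Coordination When the Alphabets Grow with the Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mylonakis, Stavrou and Skoglund characterized the rates needed to keep a joint type within expected total variation $\Delta$ of a target, for fixed alphabets and unbounded blocklength. We show that their rate can be too small by an unbounded amount when the blocklength is a fixed integer multiple of the joint alphabet size. For a uniform target their rate is zero. At such blocklengths, with a large action alphabet, the two-node network needs at most $\log e+o(1)$ bits per letter. If the acting node also observes one independent fair bit per letter, which is counted in the joint type, it needs a fraction $1-O(\Delta^{1/5})$ of the source entropy, however large that entropy is. For a fixed source we also find the asymptotically optimal trade-off, uniformly over action alphabets, both in the two-node network and when the independent observation is uniform on many values.

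## I. Introduction

Nodes in a network can match the statistics of their actions to a prescribed distribution only if they exchange enough information. Cuff, Permuter and Cover [2] formalized this task as empirical coordination: the joint type of the actions must converge to the target. Kramer and Savari [3] and Raginsky [4] studied versions with a fidelity criterion, the latter also with side information at the decoder. Mylonakis, Stavrou and Skoglund [1] proved that achieving expected total variation $\Delta$ costs exactly as much as coordinating perfectly with some distribution in the $\Delta$-neighborhood of the target.

These results fix the alphabets and let the blocklength grow. So does the second-order expansion of Massicot, Cervia and Le Treust [5] for the two-node network. The order of limits matters in [1], whose converse repeats a code until every entry of the joint type has converged.

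In this paper, we ask how much of the result of [1] survives when each entry has a bounded expected count. We use the two-node network and allow the acting node to observe a sequence that is uniform on $B$ symbols and independent of the source. This sequence is counted in the joint type, but it has no effect on the rate in the limit of [1].

Take a uniform target with $A$ source letters and $K\ge\Delta^{-2}$ actions, fix an integer $\lambda\ge1$, and put $\beta_\lambda=e^{-\lambda}\lambda^\lambda/\lambda!$. Our results give the last three rows below, where $C$ is an absolute constant.

| Blocklength | Setting | Rate needed for tolerance $\Delta$ |
|---|---|---|
| $n\to\infty$, fixed alphabets | any $B$ | $0$ |
| $n=\lambda ABK$ | $B=1$ | at most $\log e+O(\frac{\log n}{n})$ |
| $n=\lambda ABK$ | $B$ even, such as $B=2$ | at least $\big(1-C(\Delta\sqrt\lambda)^{1/5}\big)\log A$ |
| $n=\lambda ABK$ | $A=B=K\to\infty$, fixed $0<\Delta<\beta_\lambda$ | $(1-\Delta/\beta_\lambda+o(1))\log A$ |

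In the last row, sending part of the source uncoded is asymptotically optimal. Behind the table are two theorems for general targets $p(x,y)$.

The closest lower bounds that we know are the anti-concentration theorems for the Gap-Hamming problem [6], [7]. They concern the inner product of two independent sign vectors of high entropy. Here the decoder chooses the second vector, and only its parity is prescribed. We handle this with lattice Gaussians in the manner of Banaszczyk [8]. The link between signings and parity comes from discrepancy theory [9]. We also use random pinning [10], [11], Marton's inequality [12], Ahlswede's covering by permutations [13], and soft thresholding [14].

## II. Definitions

All alphabets are finite, $|\mathbb X|\ge2$, and $p_0$ has full support. Information is measured in bits. We write $P_{x^n}$ for a type, and $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$.

Node 1 observes $X^n$, i.i.d. according to $p_0$. Node 2 observes $S^n$, which is i.i.d. uniform on $\{1,\dots,B\}$ and independent of $X^n$, and produces actions $Y^n$. Given $p(x,y)=p_0(x)p(y|x)$, the desired distribution of $(X,S,Y)$ is $p(x,y)/B$.

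We take $n=B\ell$ with $\ell$ an integer. A triple $(x,s,y)$ is a *cell*, and its desired count is $\ell p(x,y)$. The case $B=1$ is the two-node network of [1].

**Definition 1 (Coordination code).** A code of rate $R$ consists of a message $M=M(X^n)$ with at most $2^{nR}$ values and a decoder $Y^n=y^n(M,S^n)$.

**Definition 2 (Optimal distortion and rate).** Let
$$\Delta_n(R)=\min\ \mathbb E\,\|P_{X^n,S^n,Y^n}-p/B\|_{TV},$$
where the minimum is over codes of rate $R$. Let $R_n(\Delta)=\inf\{R:\Delta_n(R)\le\Delta\}$.

Since the criterion is an expectation, randomized codes do no better. For fixed alphabets and $n\to\infty$, the least rate is [1, Lemma 2]
$$R(\Delta)=\min\{I_q(X;Y):\ q_X=p_0,\ \|q-p\|_{TV}\le\Delta\}.\tag{1}$$
The same formula holds for every fixed $B$. Node 2 may ignore $S^n$, and the converse is unchanged because $I(X^n;Y^n)\le I(X^n;M,S^n)\le nR$.

To treat short blocks, we record what node 2 knows about the source letters at the times when it plays $y$.

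**Definition 3 (Plan).** A plan assigns to each $y$ a random pair $(m_y,\nu_y)$ with finitely many values. Here $m_y\ge0$ is an integer and $\nu_y$ is a law on $\mathbb X^{m_y}$. Let $N_y\in\mathbb Z^{\mathbb X}$ be the vector of letter counts of a word drawn from $\nu_y$. We require $\sum_y\mathbb EN_y=\ell p_0$. The *rate* and the *distortion* of the plan are, respectively,
$$\frac1\ell\sum_y\mathbb E\,D(\nu_y\|p_0^{m_y}),\qquad \frac1{2\ell}\sum_y\mathbb E\,\|N_y-\ell p(\cdot,y)\|_1 .$$

**Definition 4 (Product plan).** A plan is a product plan if each $\nu_y$ is always a product of laws on $\mathbb X$. These factors, which need not be equal, are called *labels*.

Let $\Phi_\ell(R)$ be the infimum of the distortion over plans of rate at most $R$. Let $\Phi^\otimes_\ell(R)$ be the same infimum over product plans.

## III. Main results

When $B=1$, node 1 knows which times will share an action, so it can describe their letters jointly. This leads to $\Phi$. When $B$ is large, the times that share a value of $S$ form a sparse set unknown to node 1. Joint descriptions then lose their value, and only product plans remain. The first theorem makes both statements precise.

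**Theorem 1.**

(a) *For every $p_0$ and $\epsilon>0$ there is an $\ell_0$, independent of $\mathbb Y$, $p(y|x)$, $R$ and $B$, such that for $\ell\ge\ell_0$,*
$$\Delta_n(R+\epsilon)\le\Phi_n(R)+\epsilon\ \ \text{if }B=1,\qquad \Delta_n(R+\epsilon)\le\Phi^\otimes_\ell(R)+\epsilon\ \ \text{for all }B.$$

(b) *For all alphabets, $p$, $\ell$ and $R$,*
$$\Delta_n(R)\ge\Phi_n(R)\ \ \text{if }B=1,\qquad \Delta_n(R)\ge\Phi^\otimes_\ell(R)-4\Big(\frac{R+1}{B}\Big)^{1/3}\ \ \text{for all }B.$$

**Remark 1.** Let $\Delta_\infty(R)$ be the distortion-rate function corresponding to (1). Then
$$\Delta_\infty(R)\le\Phi_\ell(R)\le\Phi^\otimes_\ell(R)\le\Delta_\infty(R)+\tfrac12\sqrt{|\mathbb X||\mathbb Y|/\ell}.$$
The first inequality follows by convexity with $q(\cdot,y)=\mathbb EN_y/\ell$. The last follows by spreading each vector $\ell q(\cdot,y)$, as in the proof of Lemma 3. So both functions reduce to (1) when $\ell\gg|\mathbb X||\mathbb Y|$.

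*Proof.* **Achievability.** Take a plan of rate at most $R$ and distortion $\Delta_0$, and fix a large $L$. Lemma 3 in the Appendix splits it into independent pieces of lengths $m_j\le L^2$, adding at most $2\sqrt{|\mathbb X|/L}$ to the distortion. Note that $\sum_j\mathbb Em_j^2\le L^2\ell$.

Suppose that $B=1$. Draw the lengths and laws of the pieces. Given the draw, consider the total length, the total divergence, the mean count vector, and the mean of $\sum_y\|N_y-np(\cdot,y)\|_1$. Redrawing piece $j$, with new length $m_j'$, changes each of these by $O(m_j+m_j')$, with constants depending only on $p_0$. By the Efron–Stein inequality, some draw puts all of them within $O(L\sqrt n)$ of their expectations.

Concatenate the pieces of this draw. Then truncate, or pad with letters of law $p_0$, to length $n$. This does not increase the divergence, and it changes the other quantities by $O(L\sqrt n)$. Apply Lemma 4 to the resulting law and to the rule that plays the action of each piece. We get
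$$\Delta_n(R+o(1))\le\Delta_0+2\sqrt{|\mathbb X|/L}+o(1).$$

Now let $B$ be arbitrary and let the plan be a product plan. Partition the laws on $\mathbb X$ into finitely many sets of total variation diameter at most $1/L$. Replace each label by the mean of the labels in its set, weighted by their expected numbers of occurrences. This preserves $\sum_y\mathbb EN_y$, does not increase the rate, and adds at most $1/L$ to the distortion.

The labels now lie in a set $\mathbb U$ whose size is bounded in terms of $L$ and $|\mathbb X|$. Call a letter position in a piece a *slot*, and let $\ell\mu(u)$ be the expected number of slots with label $u$. Then
$$\sum_u\mu(u)u=p_0,\qquad\sum_u\mu(u)D(u\|p_0)\le R.$$
Fix labels $u_1,\dots,u_n$ among which each $u$ occurs $n\mu(u)$ times, up to an error of one. Put $\nu=u_1\times\dots\times u_n$.

Node 2 uses the following rule. For each $s$ it draws the lengths and labels of the pieces afresh. It matches as many slots of label $u$ as possible to times $i$ with $S_i=s$ and $u_i=u$. At a matched time it plays the action of the slot, and elsewhere it plays anything.

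For given $s$ and $u$, the numbers of slots and of times have means within one of each other and variances at most $L^2\ell$. Hence, for each $s$, the expected number left unmatched is $O(|\mathbb U|L\sqrt\ell)$. Under $\nu$, the matched letters have exactly the joint law that the pieces prescribe. Lemma 4 therefore gives, as $\ell\to\infty$,
$$\Delta_n(R+o(1))\le\Delta_0+2\sqrt{|\mathbb X|/L}+1/L+o(1).$$
In both cases the $o(1)$ terms are bounded in terms of $\ell$, $p_0$ and $L$ alone. Choosing $L$ and then $\ell_0$ proves (a).

**Converse.** Fix a code of rate $R$ and distortion $\Delta$. If $B=1$, let $m_y$ be the number of times $y$ is played, and let $\nu_y$ be the law of the source letters at those times given $M$. Divergence from a product law is superadditive, so
$$\sum_y\mathbb ED(\nu_y\|p_0^{m_y})\le I(X^n;M)\le nR.$$
This is a plan of distortion $\Delta$.

For general $B$, put $\eta=((R+1)/B)^{1/3}$. Every plan has distortion at most one, so we may assume $\eta<1/4$. Since $\eta B\ge1$, the integer $J=\lceil\eta B\rceil$ satisfies $J\le2\eta B\le B/2$.

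List the sets $\{i:S_i=s\}$ in an independent uniformly random order as $T_1,\dots,T_B$. Let $W_j$ consist of $M$, $S^n$, this order, and the source letters on $T_1\cup\dots\cup T_{j-1}$. Define
$$I_k=\frac1n\sum_i\mathbb E_F\,I(X_i;M,X_F),$$
where $F$ contains each time other than $i$ independently with probability $k/B$. Then $0\le I_0\le\dots\le I_B$. Also put
$$b_j=\mathbb ED\big(P_{X_{T_j}|W_j}\,\big\|\,p_0^{|T_j|}\big),\qquad c_j=\mathbb ED\Big(P_{X_{T_j}|W_j}\,\Big\|\,\prod_{i\in T_j}P_{X_i|W_j}\Big).$$

Given that $i\in T_j$, the other times in $T_1\cup\dots\cup T_k$ are distributed as $F$. Consequently
$$\ell I_{j-1}+c_j=b_j\le\ell I_j.\tag{2}$$
For the inequality, expand $b_j$ by the chain rule and then condition each letter on all the other letters of $T_j$.

The chain rule also gives $\sum_jb_j=I(X^n;M)\le nR$. By (2), $(B-J)I_J\le\sum_{k<B}I_k\le BR$, and in particular $I_J\le2R$. Summing (2) over $j\le J$ shows that some $j\le J$ has
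$$c_j\le\ell I_J/J\le2\ell\eta^2 .$$

For this $j$, let $\nu_y$ be the product of the laws $P_{X_i|W_j}$ over the times $i\in T_j$ with $Y_i=y$. Since $Y^n$ is a function of $W_j$, this is a product plan, and its rate is $I_{j-1}\le R/(1-J/B)$.

Marton's inequality [12] says that a law $P$ on $\mathbb X^m$ and a product law $P'$ have a coupling with expected Hamming distance at most $\sqrt{(\ln2)\,mD(P\|P')/2}$. Apply it given $W_j$ and use Cauchy–Schwarz. The true letters on $T_j$ and those of the plan can then be coupled to differ in at most $\eta\ell$ places on average.

The value of $S$ on $T_j$ is chosen uniformly and independently, so the true counts on $T_j$ have expected total absolute error $2\ell\Delta$. The plan thus has distortion at most $\Delta+\eta$. Mix it with a product plan of rate zero, given weight $J/B$. The result has rate at most $R$ and distortion at most $\Delta+3\eta$. ∎

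The second bound in (b) is empty for small $B$. The next theorem shows that one fair bit is already an obstacle. Node 2 may split the times with $S_i=1$ among the actions as it likes. However, every signed sum of the indicators of the resulting sets has the same residue modulo 2, and that residue is chosen by nature.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $B$ be even, let $\lambda\ge1$, and suppose that $\ell p(x,y)\le\lambda$ for all $x,y$. If $R\le H(X)-\delta\log|\mathbb X|$ with $0<\delta\le1$, then*
$$\Delta_n(R)\ge c\,\delta^5/\sqrt\lambda .$$

*Proof.* Fix a code of distortion $\Delta$. Let $F$ contain each time independently with probability $t=\delta/2$, and put $W=(M,F,X_F)$. Then $S^n$ is independent of $(X^n,W)$, and
$$H(X^n|W)\ge\tfrac12\delta n\log|\mathbb X|.\tag{3}$$
Let $N(x,s,y)$ be the count of a cell. We bound the following quantity from both sides:
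$$V=\sum_{x,s,y}\mathbb E\operatorname{Var}\big(N(x,s,y)\mid W,S^n\big).$$

*Lower bound on $V$.* Embed $\mathbb X$ in $\mathbb F_2^r$, where $r=\lceil\log|\mathbb X|\rceil\le2\log|\mathbb X|$. For $\alpha\in\mathbb F_2^r$, let $\xi^\alpha\in\{0,1\}^n$ have entries $\alpha\cdot X_i$. The $r$ vectors $\xi^\alpha$ belonging to a basis determine $X^n$, and each member of a uniformly random basis is a uniform nonzero vector. So (3) gives
$$\mathbb E_\alpha H(\xi^\alpha|W)\ge\delta n/4,$$
where $\alpha$ is uniform and nonzero.

Let $g_{sy}$ be the indicator vector of $\{i:S_i=s,\ Y_i=y\}$, which is a function of $(W,S^n)$. With independent fair signs $\sigma_{sy}$, put
$$v=\sum_{s\le B/2}\sum_y\sigma_{sy}\,g_{sy}.$$
Modulo 2, $v$ is the indicator of $\{i:S_i\le B/2\}$, and this is uniform given $W$.

Let $\Sigma^\alpha=\operatorname{Cov}(\xi^\alpha|W)$ and $\Gamma=\mathbb E[vv^{\mathsf T}|W]$. Conditioning on $S^n$ does not change $\Sigma^\alpha$, so
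$$\mathbb E\operatorname{tr}(\Sigma^\alpha\Gamma)=\sum_{s\le B/2}\sum_y\mathbb E\operatorname{Var}\big(\langle\xi^\alpha,g_{sy}\rangle\mid W,S^n\big).$$
We have $2\langle\xi^\alpha,g_{sy}\rangle=\|g_{sy}\|_1-\sum_x(-1)^{\alpha\cdot x}N(x,s,y)$. By Parseval's identity, the average of the last display over nonzero $\alpha$ is at most $\frac{2^r}{4(2^r-1)}V\le V/2$.

Apply Lemma 5 given $W$ and $\alpha$, and then Jensen's inequality. This gives $\delta n/4\le7\sqrt{nV/2}$, and hence
$$V\ge\delta^2n/400.\tag{4}$$

*Upper bound on $V$.* Fix a cell with count $N$ and desired count $N_0\le\lambda$, and put $d=|N-N_0|$. Let $N'$ count its occurrences at times in $F$. Then $N'$ is a function of $(W,S^n)$, and it is Binomial$(N,t)$ given $N$. The error $\zeta=N'/t-N$ satisfies
$$\mathbb E[\zeta^2|N]\le N/t,\qquad\mathbb E[\zeta^4|N]\le(Nt+3N^2t^2)/t^4 .$$

For $\tau>0$, estimate $N$ by the point $\hat N$ of $[N'/t-\tau,\ N'/t+\tau]$ nearest to $N_0$. If $|\zeta|\le\tau$, this interval contains $N$, so $|\hat N-N|\le\min(d,2\tau)$. Otherwise $|\hat N-N|\le2|\zeta|$. Thus
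$$(\hat N-N)^2\le2\tau d+4\zeta^2\mathbf 1(|\zeta|>\tau).$$

If $N>2\lambda$, then $N\le2d$, and the last term has conditional mean at most $8d/t$. If $N\le2\lambda$, the fourth moment bounds that mean by $28\lambda N/(t^3\tau^2)$. Summed over the cells, $\sum N=n$ and $\sum\mathbb Ed=2n\Delta$. Therefore
$$V\le\Big(4\tau+\frac{32}\delta\Big)n\Delta+\frac{224\lambda n}{\delta^3\tau^2}.$$

Take $\tau=500\sqrt\lambda\,\delta^{-5/2}$. The last term is then at most $\delta^2n/800$, so (4) gives $2032\sqrt\lambda\,\delta^{-5/2}\Delta\ge\delta^2/800$. This proves the theorem. ∎

**Remark 2.** The order $\lambda^{-1/2}$ is optimal, by Lemma 2(c) below with $\theta=0$ and $K\ge\lambda$. We have not optimized the power of $\delta$, and we do not determine the exact trade-off for a fixed $B\ge2$.

## IV. Examples

In this section $|\mathbb X|=A$, $|\mathbb Y|=K$, the target is uniform, and $n=\lambda ABK$ for an integer $\lambda\ge1$. Every cell has desired count $\lambda$, and (1) gives rate zero for all $\Delta$. We first evaluate both formulas of Theorem 1 for a binary source. The binary entropy function is denoted by $h$.

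**Lemma 1.** *Let $A=2$, $\lambda=1$ and $0<\Delta<1/4$. Then*
$$R_n(\Delta)\to\begin{cases}\frac12\big(1-h(2\Delta)\big)&\text{if }B=1\text{ and }K\to\infty,\\[3pt] 1-h\Big(\frac{1-\sqrt{1-4\Delta}}2\Big)&\text{if }B,K\to\infty.\end{cases}$$

*Proof.* Put $\phi(z)=1-h(\frac{1-z}2)$. This is a power series in $z^2$ with nonnegative coefficients, so $\phi(z)$ and $\phi(\sqrt z)$ are increasing and convex on $[0,1]$.

For a realization $(m_y,\nu_y)$ of a plan, let $z=(1-\mathbb E_{\nu_y}\|N_y-(1,1)\|_1)^+$. If $m_y\ne2$, then $z=0$. If $m_y=2$, then $z=(1-2\Pr\{\text{the two letters agree}\})^+$. By data processing, the divergence is at least $\phi(z)$.

For a product of two labels with absolute biases $b,b'\in[0,1]$, we have $z\le bb'$. The divergence is then $\phi(b)+\phi(b')\ge2\phi(\sqrt z)$.

Distortion at most $\Delta$ forces the average of $z$ to be at least $1-4\Delta$. By Jensen's inequality, the rate is at least $\frac12\phi(1-4\Delta)$ for plans and at least $\phi(\sqrt{1-4\Delta})$ for product plans.

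Both bounds are attained with $m_y=2$. For the first, take two fair bits that agree with probability $2\Delta$. For the second, take independent bits with opposite biases $\pm\sqrt{1-4\Delta}$. Theorem 1 and continuity finish the proof. ∎

For large $A$, the gap between the networks is unbounded. Recall that $\beta_\lambda=e^{-\lambda}\lambda^\lambda/\lambda!\le1/\sqrt{2\pi\lambda}$.

**Lemma 2.**

(a) *If $B=1$ and $\Delta\ge K^{-1/2}$, then $R_n(\Delta)\le\frac1\lambda\log\frac1{\beta_\lambda}+O(\frac{\log n}n)$. The first term is at most $\log e$.*

(b) *If $B$ is even, then $R_n(\Delta)\ge\big(1-C(\Delta\sqrt\lambda)^{1/5}\big)\log A$ for an absolute constant $C$.*

(c) *For $0\le\theta\le1$, we always have $\Delta_n(\theta\log A)\le(1-\theta)\beta_\lambda+K^{-1/2}$. If $A\to\infty$ and $B/\log A\to\infty$, then, uniformly in $K$,*
$$\Delta_n(\theta\log A)\ge(1-\theta)\beta_\lambda-o(1).$$

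*In particular, if $A=B=K\to\infty$ with $\lambda$ and $\Delta\in(0,\beta_\lambda)$ fixed, then $R_n(\Delta)=(1-\Delta/\beta_\lambda+o(1))\log A$.*

*Proof.* (a) Split time into $K$ segments of length $\lambda A$, one for each action. Let $G$ be the set of words in which each segment contains each letter exactly $\lambda$ times. Since $m!\ge(m/e)^m$,
$$p_0^n(G)=\Big(\frac{(\lambda A)!}{(\lambda!)^AA^{\lambda A}}\Big)^K\ge\beta_\lambda^{\,n/\lambda}\ge e^{-n}.$$
The set $G$ fills at least this fraction of the uniform type class.

Node 1 changes as few letters as possible to make its word have uniform type. It then names a permutation from Lemma 4(a) that takes this word into $G$. Node 2 plays the actions of the segments in the corresponding order. The distortion is at most $\mathbb E\|P_{X^n}-p_0\|_{TV}\le\frac12\sqrt{A/n}\le K^{-1/2}$.

(b) Apply Theorem 2 with $\delta=1-R/\log A$.

(c) **Achievability.** The distortion equals $\frac1n\sum\mathbb E(\lambda-N)^+$, summed over cells. Let $k=\lfloor\theta K\rfloor$ and send the first $\lambda ABk$ letters uncoded. Node 2 assigns the occurrences of each pair $(x,s)$ in this part to the first $k$ actions, $\lambda$ to each while they last, and places any surplus arbitrarily. The expected shortfall for one pair is at most $\frac12\sqrt{\lambda k}$.

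Each other action is played at $\lambda AB$ of the remaining times, fixed in advance. Its cell counts are binomial with mean $\lambda$. A binomial variable is below the Poisson variable of the same mean in convex order, so each shortfall has mean at most $\mathbb E(\lambda-\mathrm{Poi}(\lambda))^+=\lambda\beta_\lambda$. The distortion is therefore at most $(1-k/K)\beta_\lambda+\frac12K^{-1/2}$, which implies the bound.

**Converse.** By Theorem 1(b), it suffices to consider a product plan of rate at most $\theta\log A$. Put $\tau=1/\log A$. Call an entry $u(x)$ of a label *large* if $u(x)\ge\tau$, and *small* otherwise.

A label has at most $1/\tau$ large entries. If they have total mass $w$, data processing gives $D(u\|p_0)\ge w\log(\tau A)-1$. Hence the small entries of all the labels have expected total mass at least $(1-\theta-o(1))\ell$.

The function $f(a)=\mathbb E(\lambda-\mathrm{Poi}(a))^+$ is convex and nonincreasing, with $f(\lambda)=\lambda\beta_\lambda$. We claim that for $a\ge0$ and every integer $j\le\lambda$,
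$$\mathbb E(j-\mathrm{Poi}(a))^+\ge j\beta_\lambda+f'(\lambda)(a-j).\tag{5}$$
For $j\le0$ the right side is nonpositive. For $j\ge1$, obtain $\mathrm{Poi}(a)$ from $\mathrm{Poi}(a\lambda/j)$ by keeping each point with probability $j/\lambda$. Jensen's inequality bounds the left side below by $\frac j\lambda f(a\lambda/j)$. The tangent of $f$ at $\lambda$ then gives (5).

Now condition on the labels. Each count $N_y(x)$ is a sum $N_1+N_2$ of independent contributions from large and small entries. Let $a$ be the conditional mean of $N_2$. A Bernoulli variable of mean $b$ can be coupled with $\mathrm{Poi}(b)$ at expected distance at most $b^2$. So $N_2$ can be coupled with $\mathrm{Poi}(a)$ at expected distance at most $\tau a$.

Apply (5) with $j=\lambda-N_1$, take expectations, and sum over $(x,y)$. The constraint in Definition 3 gives $\sum\mathbb Ej=\sum\mathbb Ea$, so the terms containing $f'(\lambda)$ cancel. The distortion of the plan is thus
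$$\frac1\ell\sum_{x,y}\mathbb E(\lambda-N_y(x))^+\ge\frac{\beta_\lambda-\tau}\ell\sum_{x,y}\mathbb Ea\ge(1-\theta)\beta_\lambda-o(1).\qquad∎$$

## V. Appendix

A *piece* consists of a fixed action, a random length $m$, and a random law on $\mathbb X^m$. Independent pieces with the same action are merged by concatenation.

**Lemma 3.** *Given a plan and $L\ge1$, there are finitely many independent pieces of length at most $L^2$ that merge into a plan of no larger rate. The distortion increases by at most $2\sqrt{|\mathbb X|/L}$. If the given plan is a product plan, all pieces have product laws.*

*Proof.* Let $w\in\mathbb R_+^{\mathbb X}$ have total mass $\mu$. To *spread* $w$, take $\lceil\mu\rceil$ independent pieces. Each is one letter of law $w/\mu$ with probability $\mu/\lceil\mu\rceil$, and is empty otherwise.

Their count vector $N$ has mean $w$, and $\mathbb E\|N-w\|_1\le\sqrt{|\mathbb X|\mu}$. Their expected divergence is $\mu D(w/\mu\|p_0)$. By superadditivity and convexity, no family of pieces with mean count $w$ has smaller expected divergence.

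If $\ell p(y)>L$, replace $(m_y,\nu_y)$ by the spread of $\mathbb EN_y$. There are at most $\ell/L$ such actions. By Jensen and Cauchy–Schwarz, the expected total absolute error grows by at most $\ell\sqrt{|\mathbb X|/L}$.

For every other $y$, keep $(m_y,\nu_y)$ as one piece, but empty it whenever $m_y>L^2$. Spread the mean count of all the removed letters, using an arbitrary action. On the event $m_y>L^2$, the old error was at least $m_y-L$ and the new error is at most $L$. The spread letters add at most their number, whose mean equals that of the removed letters. The net increase is at most $2L\sum_y\Pr\{m_y>L^2\}\le2\ell/L$.

Dividing both increases by $2\ell$ proves the lemma. ∎

**Lemma 4.**

(a) *If $G$ fills a fraction $\gamma>0$ of a type class in $\mathbb X^n$, there are $\lceil(1+n\ln|\mathbb X|)/\gamma\rceil$ permutations such that every word of the class is taken into $G$ by one of them.*

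(b) *Let node 2 have a possibly randomized rule that uses $S^n$ but no message, and let $d(x^n)$ be its expected distortion on the source word $x^n$. Let $\nu$ be a law on $\mathbb X^n$ made of independent blocks of length at most $L^2$, with $D(\nu\|p_0^n)\le nR$. Then*
$$\Delta_n(R+o(1))\le\mathbb E_\nu d+\|\mathbb E_\nu P_{X^n}-p_0\|_{TV}+o(1),$$
*where the $o(1)$ terms depend only on $n$, $p_0$ and $L$.*

*Proof.* Part (a) follows from independent uniform permutations and a union bound [13].

For (b), put $g(x^n)=d(x^n)+\|P_{x^n}-p_0\|_{TV}$. Changing one letter changes each summand by at most $1/n$. By Efron–Stein, $g$ and each entry of $P_{X^n}$ have variance $O(L^2/n)$ under $\nu$. Hence
$$\mathbb E_\nu g\le\mathbb E_\nu d+\|\mathbb E_\nu P_{X^n}-p_0\|_{TV}+o(1),$$
and the set $G=\{g\le\mathbb E_\nu g+n^{-1/4}\}$ has $\nu(G)=1-o(1)$.

Data processing gives $D(\nu\|p_0^n)\ge\nu(G)\log(1/p_0^n(G))-1$. Since also $D(\nu\|p_0^n)\le n\log(1/\min p_0)$, we get $p_0^n(G)\ge2^{-n(R+o(1))}$. So $G$ fills at least this fraction of the class of some type $P$.

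Node 1 changes $n\|P_{X^n}-P\|_{TV}$ letters to obtain a word of type $P$, and names a permutation from (a) that takes it into $G$. Node 2 applies its rule in the permuted time order, which leaves the law of $S^n$ unchanged. By the triangle inequality, the distortion is at most $\max_Gg+\mathbb E\|P_{X^n}-p_0\|_{TV}$. The last term is $o(1)$. ∎

**Lemma 5.** *Let $\xi\in\{0,1\}^n$ be random with covariance matrix $\Sigma$. Let $v\in\mathbb Z^n$ be a bounded random vector that is uniform modulo 2, and put $\Gamma=\mathbb Evv^{\mathsf T}$. Then $H(\xi)\le7\sqrt{n\operatorname{tr}(\Sigma\Gamma)}$.*

*Proof.* The support of $v$ contains $n$ vectors with odd determinant, so $\Gamma$ is positive definite. For $\gamma>0$ put $Q=\gamma\Gamma$ and
$$\rho(z)=e^{-\pi z^{\mathsf T}Qz},\qquad\rho^*(z)=e^{-\pi z^{\mathsf T}Q^{-1}z}.$$
We extend both to sets by summation. For a lattice $\Lambda$ and any vector $a$, pairing $z$ with $-z$ gives
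$$\rho(\Lambda+a)=\rho(a)\sum_{z\in\Lambda}\rho(z)\cosh(2\pi z^{\mathsf T}Qa)\ge\rho(a)\rho(\Lambda).\tag{6}$$
The same inequality holds for $\rho^*$.

Let $Z\in\mathbb Z^n$ be independent of $v$, with law proportional to $\rho$. We bound $P_0=\Pr\{Z\in2\mathbb Z^n\}$ from both sides.

For fixed $b'\in\{0,1\}^n$, the vectors $b-b'$ with $b\in\{0,1\}^n$ lie in distinct cosets of $2\mathbb Z^n$. By (6) and the Gibbs variational inequality,
$$\ln\frac1{P_0}\ge\ln\sum_b\rho(b-b')\ge H(\xi)\ln2-\pi\,\mathbb E(\xi-b')^{\mathsf T}Q(\xi-b').$$
Averaging $b'$ over the law of $\xi$ gives
$$\ln\frac1{P_0}\ge H(\xi)\ln2-2\pi\gamma\operatorname{tr}(\Sigma\Gamma).$$

Since $v$ is uniform modulo 2, $P_0=\mathbb E\cos(\pi\langle Z,v\rangle)$. Poisson summation, (6) and Jensen's inequality give
$$P_0=\mathbb E\,\frac{\rho^*(\mathbb Z^n+v/2)}{\rho^*(\mathbb Z^n)}\ge\mathbb E\rho^*(v/2)\ge e^{-\pi n/(4\gamma)}.$$

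Thus $H(\xi)\ln2\le2\pi\gamma\operatorname{tr}(\Sigma\Gamma)+\pi n/(4\gamma)$. The infimum of the right side over $\gamma$ is $\pi\sqrt{2n\operatorname{tr}(\Sigma\Gamma)}$, and $\pi\sqrt2/\ln2<7$. ∎

## References

[1] M. Mylonakis, P. A. Stavrou and M. Skoglund, "Empirical coordination subject to a fidelity criterion," arXiv:1907.06445, 2019.

[2] P. W. Cuff, H. H. Permuter and T. M. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] G. Kramer and S. A. Savari, "Communicating probability distributions," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] M. Raginsky, "Empirical processes, typical sequences, and coordinated actions in standard Borel spaces," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] O. Massicot, G. Cervia and M. Le Treust, "Full characterization of empirical coordination in the finite-blocklength regime—Extended version," arXiv:2612.30826, 2026.

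[6] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, vol. 41, 2012.

[7] A. Rao and A. Yehudayoff, "Anti-concentration in most directions," arXiv:1811.06510, 2018.

[8] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

[9] L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[10] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[11] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[13] R. Ahlswede, "Coloring hypergraphs: A new approach to multi-user source coding, II," *J. Combin. Inform. System Sci.*, vol. 5, 1980.

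[14] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.
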